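# The optimal stepsize constant of the generalized asymmetric forward-backward-adjoint algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized asymmetric forward-backward-adjoint algorithm (G-AFBA) of Bai, Chen, Yu and Zhang solves finite-dimensional convex-concave saddle-point problems with a bilinear coupling $K$. It has stepsizes $\tau,\sigma$ and parameters $\alpha,\mu\in[0,1]$. We find the necessary and sufficient bound on $\tau\sigma\|K\|^2$ for convergence on all such problems whenever $(1-\alpha)(1-\mu)\notin(1/2,7/8)$, which covers more than 84% of the parameter square. For the other parameters, we prove convergence up to at least 92% of a necessary bound, strictly enlarging the original range. It follows that the smallest constant $\iota$ for which $1/(\tau\sigma)>\iota\|K\|^2$ ensures convergence for some $\alpha,\mu\in[0,1]$ is $(3+\sqrt5)/8\approx0.6545$, compared with the previously reported $0.7182$. In the enlarged range we also prove an $\mathcal O(1/k)$ ergodic gap bound, an $o(1/k)$ rate for the squared optimality error, and R-linear convergence under calmness.

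**Keywords:** Saddle-point problem, asymmetric forward-backward-adjoint algorithm, stepsize condition, cyclic monotonicity

**AMS subject classifications.** 65K10, 65Y20, 90C25

## 1 Introduction

This paper concerns the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y). \tag{1.1}$$

Here $\mathcal X,\mathcal Y$ are finite-dimensional Euclidean spaces, $f,g$ are proper closed convex functions, and $K\ne0$ is linear. We assume that the set $\Omega^*$ of saddle points is nonempty.

### 1.1 Notation

We write $L=\|K\|^2$, $u=(x,y)$ and $\theta(u)=f(x)+g(y)$. The two blocks of a vector $v\in\mathcal X\times\mathcal Y$ are $v_1,v_2$. The conjugate transpose of a matrix $T$ is $T^*$.

### 1.2 Related work

The method of Chambolle and Pock [3], with unit extrapolation, was first analyzed under $\tau\sigma L<1$. Its tight bound is $4/3$ [10, 11]. He et al. [6] combined an extrapolation parameter $\alpha$ with a dual correction and required $(1-\alpha+\alpha^2)\tau\sigma L<1$. Jiang et al. [7] later gave an improved condition for that generalized method.

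Building on [6] and on the AFBA framework [8], Bai et al. [1] corrected both variables:

$$\text{(G-AFBA)}\quad\begin{cases}\tilde x^k=\operatorname{prox}_{\tau f}(x^k-\tau K^\top y^k),\\ \tilde y^k=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K[\tilde x^k+\alpha(\tilde x^k-x^k)]\big),\\ x^{k+1}=\tilde x^k-a\tau K^\top(\tilde y^k-y^k),\\ y^{k+1}=\tilde y^k+b\sigma K(\tilde x^k-x^k).\end{cases} \tag{1.2}$$

Here and below, $\alpha,\mu\in[0,1]$ and

$$a=(1-\alpha)\mu,\qquad b=(1-\alpha)(1-\mu),\qquad c=ab.$$

Their main theorem [1, Theorem 3.1] gives convergence when

$$\tau\sigma L<\Theta_{\rm G},\qquad \Theta_{\rm G}\text{ the positive root of }\ 1-(1-\alpha+\alpha^2-c)s-\alpha cs^2. \tag{1.3}$$

Their choice $(\alpha,\mu)=(1/3,1/2)$ yields $1/\Theta_{\rm G}\approx0.7182$. We know of no weaker condition when both corrections are active, that is, when $c>0$. This is the main case of interest here. On the edge $\mu=0$ our results overlap with [6, 10, 11] and may overlap with [7], and we claim no priority there.

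Some algorithms outside the family (1.2) allow larger products. Examples are the uncorrected Chambolle–Pock method with smaller extrapolation [2, 13] and a method with convex combinations [4]. Those results do not apply to (1.2), and our optimality statements concern (1.2) only.

### 1.3 The stepsize condition and contribution

With $1/0=\infty$, define

$$S=\frac{8}{3+\sqrt{9-16c}},\qquad \Theta=\min\Big\{S,\frac1b\Big\}. \tag{1.4}$$

Put $A(s)=1+2a-cs$, $B(s)=4(1-b)-A(s)$ and

$$m=\max\Big\{\frac{|B(\Theta)|}{A(\Theta)},\ \min\Big\{\frac12,\frac{1-a}{1+3a}\Big\}\Big\}. \tag{1.5}$$

Let $\Theta_0$ be the largest root in $(0,\Theta]$ of

$$16m(1-bs)(1+\alpha as)=s\,[mA(s)+B(s)]^2.$$

This root exists by Lemma 2.2. Our condition is

$$\tau\sigma L<\Theta_0. \tag{1.6}$$

The contributions are as follows.

**(I) Exact bounds.** G-AFBA converges under (1.6), and it can cycle whenever $\tau\sigma L\ge\Theta$ (Theorems 3.1 and 4.1). If $b\le1/2$ or $b\ge7/8$, then $\Theta_0=\Theta$, so the bound is exact. This includes every $\mu\ge1/2$ and every $\alpha\ge1/2$. The largest possible bound over the whole parameter square is $6-2\sqrt5$, attained only at $(\alpha,\mu)=(0,1/2)$.

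**(II) Larger stepsizes wherever they are possible.** For all parameters, $\Theta_0\ge0.92\,\Theta$. Also $\Theta_0>\Theta_{\rm G}$ unless (1.3) is already necessary (Proposition 4.1). We do not determine the exact bound where $\Theta_0<\Theta$. Example 4.1 shows that it is not always $\Theta$.

| $(\alpha,\mu)$ | $\Theta_{\rm G}$ from [1] | Sufficient bound $\Theta_0$ | Necessary bound $\Theta$ |
|---|---|---|---|
| $(0,1/2)$ | 1.3333 | **1.5279** | **1.5279** |
| $(1/3,1/2)$ | 1.3923 | 1.4066 | 1.4066 |
| $(0,3/4)$ | 1.2308 | 1.4680 | 1.4680 |
| $(0,1/8)$ | 1.1228 | 1.1429 | 1.1429 |
| $(0,1/3)$ | 1.2857 | 1.4248 | 1.5000 |

*Table 1: Bounds on $\tau\sigma L$.*

**(III) Convergence rates.** The ergodic, non-ergodic and (under calmness) R-linear rates of [1] extend to (1.6), although our constants are not explicit (Theorems 3.2–3.4).

The proof uses several known ideas. The prediction-correction form comes from [1]. Convexity inequalities between consecutive iterates were used to enlarge stepsizes in [2]. Frequency-domain multipliers and their factorization go back to Zames and Falb [14], and Lessard et al. [9] applied such multipliers to optimization algorithms. The new ingredient is an explicit pair of multipliers for (1.2) that remains valid up to $\Theta_0$.

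### 1.4 Organization of the paper

Section 2 constructs the multipliers and proves the key matrix inequality. Section 3 derives convergence and rates. Section 4 proves tightness and compares (1.6) with (1.3).

## 2 Preliminaries

### 2.1 Reformulation of the saddle-point and the iteration

Rescaling $x$ by $\tau^{-1/2}$ and $y$ by $\sigma^{-1/2}$ replaces $K$ by $\sqrt{\tau\sigma}K$. In the proofs we therefore take $\tau=\sigma=1$. Let

$$J=\begin{bmatrix}0&K^\top\\-K&0\end{bmatrix},\quad Q=\begin{bmatrix}I&-K^\top\\-\alpha K&I\end{bmatrix},\quad M=\begin{bmatrix}I&-aK^\top\\ bK&I\end{bmatrix}.$$

Then $u^*\in\Omega^*$ if and only if $-Ju^*\in\partial\theta(u^*)$, and (1.2) is equivalent to

$$\xi^k:=-J\tilde u^k-Q(\tilde u^k-u^k)\in\partial\theta(\tilde u^k),\qquad u^{k+1}=u^k+M(\tilde u^k-u^k). \tag{2.1}$$

Since $M$ is invertible, the fixed points of the map $u^k\mapsto u^{k+1}$ are exactly the points of $\Omega^*$. Proximal maps are nonexpansive, so this map is Lipschitz with a constant independent of $f,g$.

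The next lemma is a form of three-point cyclic monotonicity [12].

**Lemma 2.1** *Let $\eta_j$ be a subgradient of a convex function at $x_j$, $j=0,1,2$. Put $e_{ij}=\langle\eta_i-\eta_j,x_i-x_j\rangle\ge0$,*

$$X=\langle\eta_1-\eta_0,x_2-x_0\rangle,\qquad Y=\langle\eta_2-\eta_0,x_1-x_0\rangle.$$

*Then, for $\lambda,\nu\ge0$,*

$$-\max\{\lambda,\nu\}\,e_{12}\le\lambda X+\nu Y\le\max\{\lambda,\nu\}\,(e_{01}+e_{02}).$$

*Proof.* Adding the subgradient inequalities around the triangle, in each orientation, gives $X,Y\le e_{01}+e_{02}$. Also $X+Y=e_{01}+e_{02}-e_{12}$. Hence $X$, $Y$ and $X+Y$ all lie in $[-e_{12},e_{01}+e_{02}]$. For $\lambda\ge\nu$, write $\lambda X+\nu Y=(\lambda-\nu)X+\nu(X+Y)$. The other case is symmetric. □

### 2.2 Some scalar identities

We have $\alpha+a+b=1$, $4/3\le S\le6-2\sqrt5<2$ and $\Theta\ge1$. For $s\in[0,\Theta]$, abbreviate $A=A(s)$, $B=B(s)$ and

$$t=bs,\qquad \omega=1-a(2-t)=2-A,\qquad \chi=4-3s+cs^2=(S-s)(4/S-cs).$$

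Then $0\le t\le1$, $\chi\ge0$, $A\ge1$ and $1-2a\le\omega\le1-a$.

Write $m=1-2\beta$. Definition (1.5) becomes

$$\beta=\min\{\beta_*,\bar\beta\},\qquad \beta_*=\frac{A(\Theta)-|B(\Theta)|}{2A(\Theta)},\qquad \bar\beta=\max\Big\{\frac14,\frac{2a}{1+3a}\Big\}.$$

Define

$$P_0=1+\alpha t-\beta(2-t),\quad R_0=1-(1-\beta)as,\quad z=1-a-\frac{\beta\omega}2,\quad \Delta_\beta(s)=P_0R_0-sz^2.$$

The following polynomial identities are checked by substituting $\alpha=1-a-b$ and expanding. They hold for any real $\beta$ with $m=1-2\beta$:

$$4(1-t)(1+\alpha as)=sAB+(1+cs)\chi, \tag{2.2}$$

$$16\Delta_\beta=16m(1-t)(1+\alpha as)-s(mA+B)^2=4m(1+cs)\chi-s(mA-B)^2, \tag{2.3}$$

$$4[P_0-(2-t)z]=(2-t)(mA-B)-2b\chi, \tag{2.4}$$

$$2(1-as)(2-t)=s(2\alpha+\omega)+\chi, \tag{2.5}$$

$$mA-B=2(2b-\omega-\beta A)=2(1-2\alpha-cs-\beta A). \tag{2.6}$$

At $s=\Theta$, either $\chi=0$ or $t=1$. By (2.2), $B\ge0$ in the first case and $B\le0$ in the second. In both cases (2.3) gives

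$$16\Delta_\beta(\Theta)=-\Theta\,\big(mA(\Theta)-|B(\Theta)|\big)^2. \tag{2.7}$$

**Lemma 2.2** *The following statements hold.*

*(i) The root $\Theta_0$ exists, and $\Theta_0=\Theta$ if $\beta=\beta_*$.*

*(ii) We have $\beta\le2/5$. If $b>1/2$, then $\beta\ge0$. If $b\le1/2$ or $b\ge7/8$, then $\beta=\beta_*$.*

*(iii) On $[0,\Theta]$ we have $mA\ge B$. If $\beta\ge0$, then also $mA+B\ge-2\beta a(1-t)$.*

*(iv) At $s=\Theta_0$ we have $z>0$, and $r:=P_0/z$ satisfies*

$$r\ge2-t,\qquad (1-as)\,r/s\ge\alpha+\omega/2. \tag{2.8}$$

*Both are equalities when $b\le1/2$.*

*Proof.* (i) By (2.3), the equation defining $\Theta_0$ is $\Delta_\beta=0$. Now use $\Delta_\beta(0)=m>0$ and (2.7).

(ii) Let $b\le1/2$. Then $\Theta=S\ge4/3$ and $B(S)\ge0$, so

$$1-\beta_*=\frac{2(1-b)}{A(S)}\ge\frac{6(1-b)}{3+6a-4ab}.$$

The last expression decreases in both $a$ and $b$. Replacing $b$ by $1/2$ gives $\beta_*\le4a/(3+4a)$. Replacing $a$ by $1-b$ and using $4(1-b^2)\ge3$ gives $\beta_*\le2/5$. The first bound for $a\le1/2$, and the second for $a\ge1/2$, yield $\beta_*\le2a/(1+3a)\le\bar\beta$.

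Let $b>1/2$. Then $a<1/2$, so $\bar\beta<2/5$. Moreover $A-B=2(2b-\omega)>0$ and $A+B\ge0$, so $\beta_*\ge0$. If $b\ge7/8$, then $\Theta=1/b$ and $\beta_*=2(1-b)/A(\Theta)\le1/4$.

(iii) At $s=\Theta$ we have $mA\ge|B|$. The first claim follows because $mA-B$ is nonincreasing in $s$. The second follows from $mA+B=4(1-b)-2\beta A$ and $A(s)-A(\Theta)\le a(1-t)$.

(iv) Note that $P_0\ge\min\{1,m\}>0$. If $b\le1/2$, then $s=S$ and $\chi=mA-B=0$, so (2.4) and (2.5) give the claim.

If $b>1/2$, then $z\ge(1-a)(1-\beta/2)>0$. Eliminate $\chi$ from (2.4) using $\Delta_\beta=0$ and (2.3). Since $(2-t)(1+cs)=tA+2(1-t)$, we obtain

$$4[P_0-(2-t)z]=\frac{(mA-B)\,[4m(1-t)+t(mA+B)]}{2m(1+cs)}.$$

This is nonnegative by (iii), because $4m\ge4/5\ge2\beta$. The second inequality in (2.8) now follows from (2.5) and $as\le t\le1$. □

### 2.3 Some matrices and properties

Choose $p,q\ge0$ by

$$(p,q)=\begin{cases}(0,\,-\beta),&\beta<0,\\ (2\beta,\,0),&\beta\ge0,\ a\le1/5,\\ \big(\beta(1-a)/(2a),\,0\big),&\beta\ge0,\ a>1/5.\end{cases} \tag{2.9}$$

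Since $\beta\le\bar\beta$, we have $p\le m$. For $w\in\mathbb C$ with $|w|=1$, let $h=1+\operatorname{Re}w\in[0,2]$. Define the multiplier $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ by

$$\Lambda_1=1+qh+p(1+\bar w)+\beta(h-2),\qquad \Lambda_2=1+qh+p(1+w).$$

Also define

$$T=\begin{bmatrix}1&-a\sqrt s\,w\\ b\sqrt s\,w&1\end{bmatrix},\qquad U=\begin{bmatrix}1-w+tw&\sqrt s\,w\\-\sqrt s(1+\alpha-\alpha w)&1-w+asw\end{bmatrix}.$$

Then

$$T^*\Lambda U+U^*\Lambda^*T=|1-w|^2\,\Phi(s,w),\qquad \Phi=\begin{bmatrix}P&\sqrt s\,Z\\ \sqrt s\,\bar Z&R\end{bmatrix}, \tag{2.10}$$

where $P=P_0+hP_1$, $R=R_0+hR_1$, $Z=-z+z_+(1+w)+z_-(1+\bar w)$ and

$$\begin{aligned}P_1&=\beta(1-t)+q(1+\alpha t),& R_1&=(2p+q)(1-as),\\ z_+&=pa-\tfrac12(\beta+q)(1-a),& z_-&=-p\alpha-\tfrac12q(1-a).\end{aligned}$$

To verify (2.10), multiply out the three cases below and add them with the real weights $1+qh$, $p$ and $\beta$. In particular, (2.10) holds for every real $p$.

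| $(\Lambda_1,\Lambda_2)$ | $P$ | $R$ | $Z$ |
|---|---|---|---|
| $(1,1)$ | $1+\alpha t$ | $1-as$ | $a-1$ |
| $(1+\bar w,\,1+w)$ | $0$ | $2h(1-as)$ | $a(1+w)-\alpha(1+\bar w)$ |
| $(h-2,\,0)$ | $h(1-t)-(2-t)$ | $as$ | $\frac12[\omega-(1-a)(1+w)]$ |

**Proposition 2.1** *The matrix $\Phi(s,w)$ is positive definite for all $0\le s<\Theta_0$ and $|w|=1$.*

*Proof.* **Step 1: $\Phi(\Theta_0,w)$ is positive semidefinite.** Let $s=\Theta_0$, so that $P_0=rz$ and $R_0=sz/r$. We have $P_1=qt(1+\alpha)$ if $\beta<0$, and $P_1=\beta(1-t)$ otherwise. Thus $P_1\ge0$ and $P>0$, and it suffices to prove $\det\Phi\ge0$.

Since $0\le h\le2$,

$$\begin{aligned}|Z|^2&=z^2-2hz(z_++z_-)+2h(z_+-z_-)^2+4h^2z_+z_-\\&\le z^2-2hz(z_++z_-)+2h(|z_+|+|z_-|)^2.\end{aligned}$$

Together with (2.8), this gives $\det\Phi\ge sh\,\Xi$, where

$$\Xi=z\Big[\frac{P_1}r+p(\omega+2a)+q\Big(\alpha+\frac\omega2\Big)-(\beta+2q)(1-a)\Big]+\frac{hP_1R_1}s-2(|z_+|+|z_-|)^2.$$

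We show that $\Xi\ge0$ in each case of (2.9).

*Case 1: $\beta<0$.* Here $b\le1/2$ and $mA=B$, so (2.6) gives $\omega=2b+qA>0$. Hence $z\ge1-a$, and $R_1\ge0$ by (2.8). Also $z_+=0$ and $z_-=-q(1-a)/2$. Therefore

$$\Xi\ge zq\Big(\frac\omega2-b\Big)-\frac{q^2(1-a)^2}2=\frac{q^2}2\big[zA-(1-a)^2\big]\ge0.$$

In the remaining cases $\beta\ge0$. Then (2.6), Lemma 2.2(iii) and $\omega\le1-a$ give

$$2\alpha\le1-\beta,\qquad z\ge(1-\beta/2)(1-a)\ge\tfrac45(1-a). \tag{2.11}$$

*Case 2: $\beta\ge0$ and $a\le1/5$.* Here $\beta\le1/4$, $R_1\ge0$ and $z\ge\frac78(1-a)$. The bracket in $\Xi$ is at least $\beta$, because $\omega+2a\ge1$. By (2.11),

$$|z_+|+|z_-|=\beta\Big(\frac{1-5a}2+2\alpha\Big)\le\beta\Big(\frac32-\beta\Big)(1-a).$$

Since $2\beta(3/2-\beta)^2\le25/32$ on $[0,1/4]$, we obtain $\Xi\ge\beta(1-a)(7/8-25/32)\ge0$.

*Case 3: $\beta\ge0$ and $a>1/5$.* Put $\varphi=\beta/(2a)\le1/(1+3a)\le5/8$. Then $p=\varphi(1-a)\le z$ and $z_+=0$, so

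$$\Xi=z\Big[\frac{\beta(1-t)}r+p\omega\Big]+2hp\beta(1-t)\Big(\frac1s-a\Big)-2p^2\alpha^2.$$

If $b>1/2$, then $as\le1$ and $\omega\ge1-2a\ge2\alpha\ge2\alpha^2$. Hence $\Xi\ge p(z\omega-2p\alpha^2)\ge0$.

If $b\le1/2$, then $r=2-t\le2$. Using $\omega=1-a-a(1-t)$, we find

$$\Xi\ge\varphi(1-a)^2\big[z-2\varphi\alpha^2\big]+\varphi(1-t)\Big[za^2+2h\beta(1-a)\Big(\frac1s-a\Big)\Big].$$

The first bracket is nonnegative, because $2\alpha^2\le\alpha\le1-a$ and $p\le z$. The second is clearly nonnegative if $as\le1$. If $as>1$, then (2.11) and $2h\beta\le8/5$ bound it below by

$$\tfrac45(1-a)\big[a^2-2a+2/s\big]=\tfrac45(1-a)\big[(1-a)^2+2/s-1\big]\ge0.$$

**Step 2: smaller values of $s$.** For $s>0$, the matrix $\Phi$ is congruent to

$$\Psi(s)=\begin{bmatrix}P/s&Z\\ \bar Z&R\end{bmatrix}.$$

For $0<s<\Theta_0$, we have

$$\Psi(s)-\Psi(\Theta_0)=(\Theta_0-s)\begin{bmatrix}\dfrac{m+h(\beta+q)}{s\Theta_0}&-\beta c/2\\ -\beta c/2&a[1-\beta+h(2p+q)]\end{bmatrix}.$$

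The first diagonal entry of the last matrix is positive. Since $c^2s\Theta_0\le a$, its determinant is at least

$$\frac{a\,[m(1-\beta)-\beta^2/4]}{s\Theta_0}.$$

This is positive when $a>0$, because $\beta\le2/5$. When $a=0$, the difference has only its first diagonal entry nonzero, and $R\ge1$. In both cases Step 1 shows that $\Psi(s)$ is positive definite. Finally, $\Phi(0,w)$ is diagonal with positive entries. □

## 3 Convergence analysis

Throughout this section we assume (1.6), which reads $L<\Theta_0$ after rescaling. The letters $C,\varepsilon$ denote positive constants that may change from line to line. Except in Theorem 3.4, they depend only on $\alpha,\mu,\tau,\sigma,K$.

By Proposition 2.1 and compactness, $\Phi\succeq\varepsilon I$ for $s\in[0,L]$ and $|w|=1$. If $p=m$, we decrease $p$ slightly while keeping this property. Thus we may assume $p<m$, and then also $p<1$.

Write $\Lambda_i=l_i^0+l_i^+w+l_i^-\bar w$. The triples $(l_i^0,l_i^+,l_i^-)$ for $i=1,2$ are

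$$\Big(1+p+q-\beta,\ \frac{q+\beta}2,\ p+\frac{q+\beta}2\Big),\qquad \Big(1+p+q,\ p+\frac q2,\ \frac q2\Big).$$

They are nonnegative and satisfy $l_i^0>2\max\{l_i^+,l_i^-\}$. Let $\kappa_i$ be the larger root of $\kappa^2-l_i^0\kappa+l_i^+l_i^-$. Put $\lambda_i=l_i^+/\kappa_i$, $\nu_i=l_i^-/\kappa_i$ and $\gamma_i=\max\{\lambda_i,\nu_i\}$. Then

$$\Lambda_i=\kappa_i(1+\lambda_iw)(1+\nu_i\bar w),\qquad 0\le\lambda_i,\nu_i<1,\qquad 1+\lambda_i\nu_i>2\gamma_i. \tag{3.1}$$

### 3.1 Global convergence

With any sequence $\{v^k\}$ in $\mathcal X\times\mathcal Y$, we associate the linear part of (2.1),

$$d^k=M^{-1}(v^{k+1}-v^k),\qquad \tilde v^k=v^k+d^k,\qquad \zeta^k=-J\tilde v^k-Qd^k, \tag{3.2}$$

and the quantities

$$W_k=\sum_{i=1}^2\kappa_i\big\langle\zeta_i^k+\lambda_i\zeta_i^{k-1},\ \tilde v_i^k+\nu_i\tilde v_i^{k-1}\big\rangle.$$

**Lemma 3.1** *For every $n\ge0$ and all vectors $v^0,\dots,v^{n+1}$,*

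$$\varepsilon\Big(\|v^{n+1}\|^2+\sum_{k=0}^n\|v^{k+1}-v^k\|^2\Big)+\sum_{k=1}^nW_k\le C\big(\|v^0\|^2+\|v^1\|^2\big). \tag{3.3}$$

*Proof.* Set $v^k=0$ for $k<0$. For $k\ge n+1$, continue the sequence by

$$\tilde v_i^k=-\nu_i\tilde v_i^{k-1},\qquad v^{k+1}=(I-M)v^k+M\tilde v^k. \tag{3.4}$$

This is consistent with (3.2), and $W_k=0$ unless $-1\le k\le n$. Since

$$(I-M)^2=-c\operatorname{diag}(K^\top K,KK^\top),\qquad cL<1,\qquad \nu_i<1,$$

all these sequences decay geometrically.

Take singular value coordinates for $K$, adding zero coordinates if $K$ is not square. Then (3.2) splits into two-dimensional systems in which $K=\sqrt s$ with $s\in[0,L]$. For the transform $\mathcal Fv(w)=\sum_kv^kw^k$, (3.2) gives $(1-w)\mathcal Fv=wM\mathcal Fd$. Since $T=wM+(1-w)I$ and $U=JT+(1-w)Q$, we get

$$(1-w)\mathcal F\tilde v=T\mathcal Fd,\qquad (1-w)\mathcal F\zeta=-U\mathcal Fd.$$

By Parseval's identity, (3.1) and (2.10), each system contributes

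$$\int\operatorname{Re}\big[(\mathcal F\tilde v)^*\Lambda\,\mathcal F\zeta\big]=-\frac12\int(\mathcal Fd)^*\Phi\,\mathcal Fd$$

to $\sum_kW_k$. The integrals are over the unit circle with normalized measure. Summing over the systems gives

$$\varepsilon\sum_{k\in\mathbb Z}\|v^{k+1}-v^k\|^2+\sum_{k=1}^nW_k\le-W_{-1}-W_0\le C\big(\|v^0\|^2+\|v^1\|^2\big).$$

By (3.4), the tail $\sum_{k\ge n+1}\|v^{k+1}-v^k\|^2$ is a positive semidefinite quadratic form in $(v^{n+1},\tilde v^n)$, and this form does not depend on $n$. Where it vanishes, $v^{n+1}=\lim_kv^k=0$. As the dimension is finite, the tail dominates a positive multiple of $\|v^{n+1}\|^2$. This proves (3.3). □

We apply Lemma 3.1 twice, first to the increments of G-AFBA and then to its errors.

**Lemma 3.2** *Under (1.6), for all $j\ge0$ and $u^*\in\Omega^*$, the G-AFBA iterates satisfy*

$$\sup_{k\ge j}\|u^{k+1}-u^k\|^2\le C\|u^{j+1}-u^j\|^2, \tag{3.5}$$

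$$\sup_{k\ge j}\|u^k-u^*\|^2+\sum_{k\ge j}\|u^{k+1}-u^k\|^2\le C\|u^j-u^*\|^2. \tag{3.6}$$

*Proof.* By restarting the iteration, we may take $j=0$. Let

$$e_i^k=\langle\xi_i^{k+1}-\xi_i^k,\ \tilde u_i^{k+1}-\tilde u_i^k\rangle\ge0.$$

First take $v^k=u^{k+1}-u^k$. Then $\tilde v^k=\tilde u^{k+1}-\tilde u^k$ and $\zeta^k=\xi^{k+1}-\xi^k$. Apply the upper bound of Lemma 2.1 to the points $(\tilde u_i^k,\tilde u_i^{k-1},\tilde u_i^{k+1})$. It gives

$$W_k\ge\sum_i\kappa_i\big[e_i^k+\lambda_i\nu_ie_i^{k-1}-\gamma_i(e_i^k+e_i^{k-1})\big].$$

Since $\lambda_i\nu_i\le\gamma_i$, summation yields

$$\sum_{k=1}^nW_k\ge\sum_i\kappa_i\Big[(1+\lambda_i\nu_i-2\gamma_i)\sum_{k=1}^ne_i^k-\gamma_ie_i^0\Big].$$

The iteration map is Lipschitz, so $\|v^1\|\le C\|v^0\|$ and $e_i^0\le C\|v^0\|^2$. Now (3.1) and (3.3) give (3.5), together with

$$\sum_{k\ge0}(e_1^k+e_2^k)\le C\|u^1-u^0\|^2. \tag{3.7}$$

Next take $v^k=u^k-u^*$. Then $\tilde v^k=\tilde u^k-u^*$ and $\zeta^k=\xi^k+Ju^*$. Monotonicity gives $\langle\zeta_i^k,\tilde v_i^k\rangle\ge0$. The lower bound of Lemma 2.1, applied to $(u_i^*,\tilde u_i^{k-1},\tilde u_i^k)$, therefore gives

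$$W_k\ge-\sum_i\kappa_i\gamma_ie_i^{k-1}.$$

Insert this in (3.3). Then (3.7) and $\|u^1-u^*\|\le C\|u^0-u^*\|$ yield (3.6). □

**Theorem 3.1** *Let $\alpha,\mu\in[0,1]$ and $\tau\sigma L<\Theta_0$. From any starting point, the sequences $\{u^k\}$ and $\{\tilde u^k\}$ of G-AFBA converge to a common saddle point $u^\infty$ of (1.1). If $b\le1/2$ or $b\ge7/8$, the hypothesis is exactly*

$$\tau\sigma L<\min\Big\{\frac8{3+\sqrt{9-16(1-\alpha)^2\mu(1-\mu)}},\ \frac1{(1-\alpha)(1-\mu)}\Big\}.$$

*Proof.* By (3.6), $\{u^k\}$ is bounded and $u^{k+1}-u^k\to0$. By continuity, any cluster point $u^\infty$ is a fixed point, so $u^\infty\in\Omega^*$. Apply (3.6) with $u^*=u^\infty$ along indices $j$ for which $u^j\to u^\infty$. This shows $u^k\to u^\infty$. Also $\tilde u^k-u^k=M^{-1}(u^{k+1}-u^k)\to0$. The last statement is Lemma 2.2(i)–(ii). □

### 3.2 Sublinear rate of convergence

**Theorem 3.2** *Assume (1.6), and let $(\bar x_n,\bar y_n)=\frac1n\sum_{k=0}^{n-1}\tilde u^k$. For every $u=(x,y)\in\operatorname{dom}\theta$,*

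$$\mathcal L(\bar x_n,y)-\mathcal L(x,\bar y_n)\le\frac Cn\Big(\|u-u^0\|^2+\operatorname{dist}^2(u^0,\Omega^*)\Big).$$

*Proof.* The matrix $M^\top Q$ is symmetric because $a+\alpha=1-b$. Hence $H=QM^{-1}$ is symmetric. Put $E_k=\frac12\langle u-u^k,H(u-u^k)\rangle$. The subgradient inequality and (2.1) give

$$\mathcal L(\tilde x^k,y)-\mathcal L(x,\tilde y^k)\le\langle u-\tilde u^k,H(u^{k+1}-u^k)\rangle\le E_k-E_{k+1}+C\|u^{k+1}-u^k\|^2.$$

Sum over $0\le k<n$. By (3.6), the sum of squares, $|E_0|$ and $|E_n|$ are each at most $C(\|u-u^0\|^2+\operatorname{dist}^2(u^0,\Omega^*))$. Jensen's inequality finishes the proof. □

**Theorem 3.3** *Under (1.6),*

$$\|u^{k+1}-u^k\|^2+\operatorname{dist}^2\big(0,\partial\theta(\tilde u^k)+J\tilde u^k\big)\le\frac{C\operatorname{dist}^2(u^0,\Omega^*)}{k+1}.$$

*Moreover, the left side is $o(1/k)$.*

*Proof.* By (2.1),

$$\operatorname{dist}\big(0,\partial\theta(\tilde u^k)+J\tilde u^k\big)\le C\|u^{k+1}-u^k\|. \tag{3.8}$$

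We use the standard summability argument (cf. [5]), with (3.5) in place of monotonicity. For $0\le l\le k$,

$$(k-l+1)\|u^{k+1}-u^k\|^2\le C\sum_{j=l}^k\|u^{j+1}-u^j\|^2.$$

In view of (3.6), the choices $l=0$ and $l=\lfloor k/2\rfloor$ give the two claims. □

### 3.3 Linear rate of convergence

As in [1], let $\mathcal R(u)=u-\operatorname{prox}_\theta(u-Ju)$, formed in the original variables.

**Theorem 3.4** *Assume (1.6). Suppose also that the calmness condition $\operatorname{dist}(u,\Omega^*)\le\vartheta\|\mathcal R(u)\|$ holds near $u^\infty$ for some $\vartheta>0$. Then $u^k\to u^\infty$ R-linearly.*

*Proof.* Nonexpansiveness of the proximal map gives $\|\mathcal R(u)\|\le\operatorname{dist}(0,\partial\theta(u)+Ju)$. The bound (3.8) survives rescaling, up to its constant. Applying calmness at $\tilde u^k$, we get $\operatorname{dist}(u^k,\Omega^*)\le C\|u^{k+1}-u^k\|$ for large $k$.

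Let $D_j=\sum_{k\ge j}\operatorname{dist}^2(u^k,\Omega^*)$. For large $j$, (3.6) gives

$$D_j\le C\operatorname{dist}^2(u^j,\Omega^*)=C(D_j-D_{j+1}).$$

Hence $D_j$ decays geometrically. Finally, (3.6) with $u^*$ the projection of $u^j$ onto $\Omega^*$ gives $\|u^j-u^\infty\|\le C\operatorname{dist}(u^j,\Omega^*)$. □

## 4 Tightness and connections with the earlier condition

### 4.1 Tightness of the stepsize bound

The first example below is the bilinear test used for the Chambolle–Pock method in [2, 10].

**Theorem 4.1** *Let $\alpha,\mu\in[0,1]$ and $\tau\sigma L\ge\Theta$. There is an instance of (1.1) on $\mathbb R^2\times\mathbb R^2$, with $\|K\|^2=L$ and $0\in\Omega^*$, on which G-AFBA has a nonconstant orbit of period two.*

*Proof.* After rescaling, take $K=\operatorname{diag}(\sqrt s,\sqrt L)$ with $s=\Theta$, and start the second coordinates at zero. It suffices to find the eigenvalue $-1$ for the iteration in the first coordinates.

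If $\Theta=S$, take $f=g=0$. The iteration matrix is

$$\begin{bmatrix}1-as&-\sqrt s\,[1-a(1+\alpha)s]\\ \sqrt s&1-(2-a)s\end{bmatrix}.$$

Its trace is $2-2s$ and its determinant is $1-s+cs^2$. Its characteristic polynomial at $-1$ therefore equals $\chi=0$.

If $\Theta=1/b$, take $f=0$ and let $g$ be the indicator function of $\{0\}$. The iteration is linear and triangular, with $y^{k+1}=-bs\,y^k=-y^k$. □

**Corollary 4.1** *For $(\alpha,\mu)=(0,1/2)$, G-AFBA converges on every instance with $\|K\|^2=L$, from every starting point, if and only if*

$$\frac1{\tau\sigma}>\frac{3+\sqrt5}8\,L.$$

*Every other $(\alpha,\mu)\in[0,1]^2$ requires a strictly larger constant.*

*Proof.* At $(0,1/2)$ we have $b=1/2$ and $c=1/4$, so Theorems 3.1 and 4.1 apply with $\Theta_0=\Theta=8/(3+\sqrt5)$. Elsewhere $c<1/4$, so $\Theta\le S<8/(3+\sqrt5)$. □

### 4.2 Comparison with (1.3)

**Proposition 4.1** *For all $\alpha,\mu\in[0,1]$, we have $\Theta_0\ge0.92\,\Theta$. Moreover, either $\Theta_0>\Theta_{\rm G}$ or $\Theta_{\rm G}=\Theta_0=\Theta$. The second alternative occurs only if $cS=1-2\alpha$ or $(\alpha,\mu)=(0,0)$.*

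*Proof.* The polynomial in (1.3) is $\Delta_0$. By (2.3) and (2.7), $\Delta_0(1)\ge0\ge\Delta_0(\Theta)$, so $1\le\Theta_{\rm G}\le\Theta$. Equality $\Theta_{\rm G}=\Theta$ requires $A(\Theta)=|B(\Theta)|$, which forces $cS=1-2\alpha$ or $b=1$. This settles the case $\beta=\beta_*$.

Suppose now that $\beta<\beta_*$. Then $b>1/2>a$ and

$$m=\min\Big\{\frac12,\frac{1-a}{1+3a}\Big\}\in\Big[\frac15,\frac12\Big].$$

For $s\in[1,\Theta]$ we have $t\ge1/2$, so $2\beta a(1-t)<1/5$. Lemma 2.2(iii) gives

$$|B|<(m+\tfrac15)A\le\min\{\sqrt m,\,2m\}\,A. \tag{4.1}$$

By (2.3) and (4.1),

$$16(\Delta_\beta-m\Delta_0)=s(1-m)(mA^2-B^2)>0.$$

Hence $\Delta_\beta(\Theta_{\rm G})>0$, and so $\Theta_0>\Theta_{\rm G}$.

Next let $s=\Theta_0$. By (4.1), $(mA-|B|)^2\le m^2A^2$. If $B\le0$, the first expression in (2.3) gives $16(1-bs)\le smA^2$. If $B\ge0$, the second expression and $(1+cs)\chi\ge4(1-s/S)$ give $16(1-s/S)\le smA^2$. In both cases,

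$$\frac1{\Theta_0}\le\frac1\Theta+\frac{mA^2}{16}.$$

Here $A\le1+3a/2$. For $a\le1/5$, this gives $mA^2\le0.845$. For $a>1/5$, it gives

$$mA^2\le1-a+\frac{9a}4\cdot\frac{a(1-a)}{1+3a}\le1-a+\frac{45a}{128}<\frac78.$$

Thus $\Theta/\Theta_0\le1+7(6-2\sqrt5)/128<1/0.92$. □

The formula (1.4) is not the exact bound on the entire square, as our last example shows.

**Example 4.1** Let $(\alpha,\mu)=(0,1/3)$, so that $a=1/3$, $b=2/3$ and $\Theta=3/2$. Take $\tau=\sigma=1$ and $K=\operatorname{diag}(\sqrt{s_1},\sqrt{s_2})$. Let $d$ have primal coordinates $\rho_j\sqrt{s_j}$ and dual coordinates $\rho_jr_j$, for $j=1,2$. Put

$$u^0=-\tfrac12Md,\qquad \tilde u=u^0+d,\qquad \xi=-J\tilde u-Qd.$$

Then

$$-4\langle\xi_1,\tilde u_1\rangle=\sum_j\rho_j^2s_j(1+ar_j)(2-bs_j-r_j),$$

$$-4\langle\xi_2,\tilde u_2\rangle=\sum_j\rho_j^2(r_j-bs_j)\big[(2-as_j)r_j-s_j\big].$$

Choose $(s_1,r_1,\rho_1^2)=(3/2,\,1+\delta,\,\delta^{-3/2})$ and $(s_2,r_2,\rho_2^2)=(3/4,\,9/20,\,1)$. The terms with $j=1$ equal $-(2+\delta/2)\delta^{-1/2}$ and $\frac32\delta^{1/2}$, respectively. The term with $j=2$ in the second sum is negative. Both sums are therefore negative for small $\delta>0$. They remain negative when $s_1$ is then decreased slightly below $3/2$.

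Consequently,

$$f(x)=\frac{\langle\xi_1,x\rangle^2}{2\langle\xi_1,\tilde u_1\rangle},\qquad g(y)=\frac{\langle\xi_2,y\rangle^2}{2\langle\xi_2,\tilde u_2\rangle}$$

are convex, $0\in\Omega^*$, and $\nabla\theta(\pm\tilde u)=\pm\xi$. By (2.1), $u^k=(-1)^ku^0$ is a nonconvergent G-AFBA sequence, although $\tau\sigma L=s_1<\Theta$.
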